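# Stability barriers for predicted normal forces in the simulation of sliding friction between rigid bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A time-step for rigid bodies with Coulomb friction becomes a convex problem if the normal forces in the friction law are predicted from earlier steps. We ask how much friction such a method can tolerate. The setting is smooth planar motion with independent constraints, a fixed set of $n\ge3$ sliding contacts and a constant step size. The same linear $k$-step predictor of order $p$ is used at every contact. Friction is measured as a fraction of the coefficient at which the sliding equations first become singular. The supremum of the fractions for which convergence, including that of the forces, can be guaranteed is exactly

$$\tanh\big((k-p+1)\operatorname{artanh}\sin(\pi/n)\big).$$

For extrapolation from the computed forces alone it is $\tanh((\log k+O_p(1))/n)$. We also determine the best worst-case damping of the force errors. At a fixed fraction, the number of steps needed to damp them grows exponentially with $n$, even if each contact has its own linear predictor. One family of lever mechanisms supplies the worst cases.

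## 1. Introduction.

Coulomb's law makes the friction force depend on the unknown normal force. If a known approximation is put in place of the latter, a time-step reduces to a convex minimization. Lötstedt [15, §4] used this device for rigid bodies. His approximation is the normal force from the last step, or its linear extrapolation from the last two. Lagged normal forces are now used in computer graphics [13], robotics [1] and solid mechanics [20], mostly with compliant contacts. Larionov et al. [12] report experiments in which lagging causes large errors.

Rigid sliding contacts have a limit of their own. At a certain friction coefficient $\mu_P$ the equations for the forces become singular for some choice of sliding directions. This is the source of Painlevé's paradox, see [2], [14]. Stewart [19] analyzes an implicit method in the presence of the paradox. Our question concerns the range in which the mechanics is regular: *how much of the interval $0\le\mu<\mu_P$ remains usable when the normal forces are predicted, and how much can a better predictor recover?*

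In [15, §4.1] it is inferred from the local errors that extrapolation preserves the global order. This needs a root condition, because the predicted force returns in the computed force without a factor of the step size. Such conditions are known in the coupling of simulators, Kübler and Schiehlen [11]. In fluid-structure interaction, Förster, Wall and Ramm [6] found that higher order predictors tighten them.

We define the *reach* of a predictor as the fraction of $\mu_P$ up to which it works for all systems with $n$ sliding contacts, and we optimize it over all predictors. In the setting described in the abstract, the results are:

(i) The two formulas in [15] have reach $\tan(\pi/2n)$ and, asymptotically, $\pi/(3\sqrt3\,n)$.

(ii) The supremum of the reach of $k$-step predictors of order $p$ is $\tanh((k-p+1)\operatorname{artanh}\sin(\pi/n))$. Each order of accuracy thus costs exactly one step. This is the main result, a barrier in the sense of Dahlquist [4].

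(iii) An extrapolation formula of fixed order with reach $\kappa$ needs $((1+\kappa)/(1-\kappa))^{n/2}$ steps, and this many suffice, up to constant factors.

(iv) At $\mu=\gamma\mu_P$, $0<\gamma<1$, the infimum of the worst-case damping factor per step is $[\tanh(\frac n2\operatorname{artanh}\gamma)]^{1/p}$, however many steps are used.

Several ingredients come from elsewhere. The number $1/\mu_P$ is a sign-real spectral radius in the sense of Rump [18]. Proposition 1(i) is Kellogg's theorem on the eigenvalues of P-matrices [8] after a Cayley transformation. Multistep iterations are related to conformal maps in Niethammer and Varga [16]. Item (iii) is a maximal range problem of the kind studied by Córdova and Ruscheweyh [3], with order conditions added.

The proof of (iv) follows the gain margin argument of Khargonekar and Tannenbaum [9]. Corresponding rate bounds for tracking a moving minimizer, where the spectrum is a real interval, are given in [21], [22]. That argument does not restrict the number of steps. The exact dependence on $k$ in (ii) comes from a polynomial inequality, proposition 4, which we have not seen before.

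The equations and the method are stated in §2. Convergence is reduced to a problem in the complex plane in §3. The barriers are proved in §4, which ends with examples. Their scope is discussed in §5.

## 2. The governing equations.

We consider a time interval in which no contact opens, closes, or changes its state of sliding. The equations are, cf. [15, §2],

$$\dot q=v,\qquad M\dot v=f(q,t)+G(q)\lambda+\mu H(q)SE\lambda,\qquad G(q)^Tv=0. \tag{2.1}$$

The mass matrix $M$ is constant, symmetric and positive definite. The functions $f,G,H$ are smooth and $G$ has full column rank. There are $n$ contacts that slide with friction. The matrix $E$ selects their normal forces from $\lambda$, their slip velocities are $H^Tv$, and $S=-\operatorname{diag}(\operatorname{sign}H^Tv)$. Any further constraints are treated as equalities.

Put

$$A=G^TM^{-1}G,\qquad C=-EA^{-1}G^TM^{-1}H,\qquad B=\mu CS. \tag{2.2}$$

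Differentiating the constraint gives a linear system for $\lambda$ with determinant $\det A\,\det(I-B)$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The *Painlevé limit* $\mu_P(q)$ is the least $\mu>0$ for which $\det(I-\mu C\Delta)=0$ for some sign matrix $\Delta$. It is infinite if there is no such $\mu$.

Let $t_j=jh$. As in [15], the Adams–Bashforth formula of order $r$ is combined with the backward differentiation formula of the same order, $1\le r\le6$:

$$q_j=q_{j-1}+h\sum_{i=1}^r\beta_iv_{j-i}, \tag{2.3a}$$

$$M\sum_{i=0}^r\alpha_iv_{j-i}=h\,(f_j+G_j\lambda_j+\mu H_jSa_j),\qquad G_j^Tv_j=0. \tag{2.3b}$$

Here $a_j$ is the prediction of $E\lambda_j$. The equations (2.3b) are the optimality conditions of the quadratic program in [15] when none of its bounds is active.

A *$k$-step predictor* is a formula

$$\sum_{i=0}^k\rho_ia_{j-i}=\sum_{i=1}^k\sigma_iE\lambda_{j-i},\qquad\rho_0=1, \tag{2.4}$$

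with real coefficients, such that $\rho(\zeta)=\sum\rho_i\zeta^{k-i}$ and $\sigma(\zeta)=\sum\sigma_i\zeta^{k-i}$ have no common zero. It has *order* $p\ge1$ if

$$\rho(\zeta)-\sigma(\zeta)=O((\zeta-1)^p). \tag{2.5}$$

Necessarily $p\le k$. If $\rho=\zeta^k$, we call it an *extrapolation formula*. The formulas in [15] are

$$a_j=E\lambda_{j-1}\qquad\text{and}\qquad a_j=2E\lambda_{j-1}-E\lambda_{j-2}. \tag{2.6}$$

A complex number $b$ satisfies the *root condition* if all zeros of $\rho-b\sigma$ lie in $|\zeta|<1$. We use exact starting values, with $a_j=E\lambda(t_j)$, for $j<j_0=k+2r$.

## 3. Convergence of the method.

### 3.1 The eigenvalues of $B$.

For $n\ge2$ introduce

$$\Sigma_n=\{y\in\mathbb C\setminus\{0\}:|\arg y|<\pi/n\},$$

$$L_n=\Big\{w:\frac{1+w}{1-w}\in\Sigma_n\Big\},\qquad\Omega_n=\Big\{x:\frac{x+1}{x-1}\notin\Sigma_n\Big\}.$$

The set $L_n$ is the convex lens

$$|w|^2+2\cot(\pi/n)\,|\operatorname{Im}w|<1, \tag{3.1}$$

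and artanh maps it onto the strip $|\operatorname{Im}u|<\pi/2n$. The set $\Omega_n$ is the union of the two closed discs with centers $\pm i\cot(\pi/n)$ and radius $1/\sin(\pi/n)$. Both discs contain $0$ in their interior.

**Proposition 1.**

(i) If $\kappa>0$ and $\mu\le\kappa\mu_P$, then the eigenvalues of $B$ lie in $\kappa\Omega_n$.

(ii) For every $n\ge3$ and $\ell>0$ there is a planar mechanism with $n$ sliding contacts, called a *ring*, such that $\mu_P=1$ and

$$(1+\ell^n)\det(X-BY)=\prod_i(X_i-\mu Y_i)+\ell^n\prod_i(X_i+\mu Y_i) \tag{3.2}$$

for all complex diagonal matrices $X,Y$. Every boundary point of $\mu\Omega_n$ other than $\pm\mu$ is an eigenvalue of $B$ for some ring.

**Proof.**

(i) Let $B_0=B/\kappa$. By the definition of $\mu_P$, $c_\Delta=\det(I-B_0\Delta)\ge0$ for every sign matrix $\Delta$. The determinant is affine in each column, so

$$\det(I-B_0\operatorname{diag}(w_i))=\sum_\Delta c_\Delta\prod_i\frac{1+\Delta_iw_i}2. \tag{3.3}$$

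Consequently $\det(xI-B_0)=\sum_{j=0}^nc_j(x+1)^j(x-1)^{n-j}$ with $c_j\ge0$, not all zero. If $y=(x+1)/(x-1)\in\Sigma_n$, then $1,y,\dots,y^n$ lie strictly on one side of a line through $0$. The sum is then nonzero.

(ii) Take $n$ levers on fixed pivots, with angles $\theta_i$ and indices modulo $n$. Each lever has one arm of length $1$ and one of length $\ell$. Each arm ends in a frictionless axle carrying a small wheel. At contact $i$, the wheel on the first arm of lever $i$ touches the wheel on the second arm of lever $i+1$. The bodies have no other contacts.

Make the two arms at contact $i$ perpendicular. Let $e,e'$ be the unit directions in which their axles move when $\theta_i,\theta_{i+1}$ increase. Place the second axle in the direction $(-e+\epsilon_ie')/\sqrt2$ from the first, where $\epsilon_i=\pm1$. The distance between the two pivots then differs from $(1+\ell^2)^{1/2}$ by at most a wheel diameter. For small wheels these $n$ distances are the sides of a polygon. Since the angle between the two arms of each lever is ours to choose, the ring can be closed.

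With the lever angles and the absolute wheel angles as coordinates, $M$ is constant and diagonal. The normal velocity at contact $i$ is $(\dot\theta_i+\epsilon_i\ell\dot\theta_{i+1})/\sqrt2$. The slip velocity along $(-e-\epsilon_ie')/\sqrt2$ is $(\dot\theta_i-\epsilon_i\ell\dot\theta_{i+1})/\sqrt2$, plus terms from the spin of the wheels. Thus the wheel rows of $G$ vanish, and the lever rows of $G$ and $H$ are

$$G_0=(I+\ell Z)/\sqrt2,\qquad H_0=(I-\ell Z)/\sqrt2,$$

where the nonzero entries of $Z$ are $Z_{i+1,i}=\epsilon_i$.

Choose the $\epsilon_i$ so that $\det Z=1$, and spin the wheels so that $S=-I$. For diagonal $X',Y'$ we have $\det(X'+ZY')=\det X'+\det Y'$. Hence $G_0$ is invertible, $B=\mu G_0^{-1}H_0$, and (3.2) follows.

Take $X=I$ and let $Y$ be a sign matrix. Then (3.2) is positive for $\mu<1$, and it vanishes at $\mu=1$ if $Y$ has both signs. So $\mu_P=1$. Finally, $X=bI$ and $Y=I$ show that $b$ is an eigenvalue when $(b+\mu)/(b-\mu)=\ell^{-1}e^{\pm i\pi/n}$. ∎

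**Remark.**

For $\mu<1$ the forces in a ring are unique even if the contacts may open. The matrices $G_0$ and $G_0+\mu H_0S$ have the same sign pattern. Each proper minor has at most one nonzero term, and the two terms of the determinant are positive. By the Cauchy–Binet formula, all principal minors of $G^TM^{-1}(G+\mu HS)$ are positive. The complementarity problem for the normal forces therefore has exactly one solution for every load.

### 3.2 Advancing the solution in time.

**Proposition 2.**

Let (2.1) have a smooth solution on $[0,T]$, and let the predictor have order $p$. If every eigenvalue of $B(q(t))$, $0\le t\le T$, satisfies the root condition, then the errors in $q_j$, $v_j$ and $\lambda_j$ are $O(h^\nu)$ uniformly on $[0,T]$, where $\nu=\min(r,p)$.

**Proof.**

The exact solution, with $a=E\lambda$, satisfies the difference formulas (2.3) with defects $O(h^{r+1})$ and (2.4) with defect $O(h^p)$. It satisfies $G^Tv=0$ exactly. Denote errors by $\delta$ and put

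$$e_j=h^\nu+\max_{i\le j}(\|\delta q_i\|+\|\delta v_i\|).$$

We argue as long as all earlier errors are below a small fixed number.

Multiply (2.3b) by $h^{-1}G_j^TM^{-1}$ and use $G_{j-i}^Tv_{j-i}=0$:

$$A_j\lambda_j+G_j^TM^{-1}(f_j+\mu H_jSa_j)=\sum_{i=1}^r\alpha_ih^{-1}(G_j-G_{j-i})^Tv_{j-i}.$$

The matrix $h^{-1}(G_j-G_{j-i})$ is an average of the derivative of $G$, applied to $(q_j-q_{j-i})/h$. By (2.3a) this quotient is a fixed combination of earlier velocities, up to $O(h^r)$ when starting values occur. Subtracting the same relation for the exact solution gives

$$E\delta\lambda_j=B(q(t_j))\,\delta a_j+O(e_{j-1}),\qquad\delta\lambda_j=O(\|\delta a_j\|+e_{j-1}).$$

Insert this in (2.4). The vector $x_j=(\delta a_j,\dots,\delta a_{j-k+1})$ obeys

$$x_j=(\Gamma(t_j)+O(h))\,x_{j-1}+O(e_{j-1}).$$

The block companion matrix $\Gamma(t)$ is continuous. Its eigenvalues are the zeros of $\rho-b\sigma$, where $b$ runs over the eigenvalues of $B(q(t))$. By compactness there is an integer $l$ with $\|\Gamma(t)^l\|\le\frac14$ for all $t$. For small $h$, any product of $l$ consecutive matrices in the recursion has norm at most $\frac12$. Therefore $\|\delta a_j\|+\|\delta\lambda_j\|\le ce_{j-1}$.

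Both multistep formulas in (2.3) are zero-stable, so $e_j\le ch^\nu+ch\sum_{i<j}e_i$. Gronwall's inequality gives $e_j=O(h^\nu)$. For small $h$ this also maintains the assumed bound on the errors up to time $T$. ∎

Define the *reach* $\kappa_n(\rho,\sigma)$ as the supremum of those $\kappa>0$ for which every $b\in\kappa\Omega_n$ satisfies the root condition, and as $0$ if there are none. Since $b=1$ fails, $\kappa_n\le1$. Put $P(z)=\sigma(1/z)/\rho(1/z)$. By the definition of $\Omega_n$, the root condition on $\kappa\Omega_n$ is equivalent to each of

$$\frac{\rho+\kappa\sigma}{\rho-\kappa\sigma}(\zeta)\in\Sigma_n\quad\text{for }|\zeta|\ge1, \tag{3.4a}$$

$$\kappa P(z)\in L_n\quad\text{for }|z|\le1. \tag{3.4b}$$

The reach is the threshold for guaranteed convergence.

**Proposition 3.**

Let $n\ge3$.

(i) If $\mu<\kappa_n\mu_P(q(t))$ along a smooth solution and $\kappa_n>0$, then the conclusion of proposition 2 holds.

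(ii) If $\kappa_n<\mu<1$, then there is a ring with a smooth sliding motion and positive normal forces for which the computed forces diverge. Their error exceeds any prescribed constant at some time $t_j=O(h\log(1/h))$.

**Proof.**

Part (i) follows from propositions 1 and 2.

For (ii), let $\mathcal U$ be the image of $\{|\zeta|>1\}\cup\{\infty\}$ under $\rho/\sigma$. It is open and connected, and it contains $\infty$. Its closure meets $\kappa\Omega_n$ for $\kappa_n<\kappa<\mu$, so $\mathcal U$ meets the interior of $\mu\Omega_n$. Hence it contains a boundary point $b\ne\pm\mu$ of that set. Thus $\rho-b\sigma$ has a zero $\zeta_0$ with $|\zeta_0|>1$.

Choose a ring and a vector $u\ne0$ with $u^TB=bu^T$. Choose a positive vector $\lambda^0$ with $u^T\lambda^0\ne0$. Under the load $f=-e^t(G+\mu HS)\lambda^0$, the levers rest, the wheels spin uniformly and $\lambda(t)=e^t\lambda^0$.

The levers also rest in the numerical solution, because $G_0$ is invertible. The lever rows of (2.3b) give $\delta\lambda_j=B\delta a_j$. Let $y_j=u^T\delta a_j$ and let $\mathcal T$ be the forward shift. Then

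$$(\rho-b\sigma)(\mathcal T)\,y_j=-(\rho-\sigma)(e^h)\,e^{jh}\,u^T\lambda^0,\qquad j\ge j_0-k.$$

The polynomial $\chi(\zeta)=(\zeta-e^h)(\rho-b\sigma)(\zeta)/(\zeta-\zeta_0)$ is monic of degree $k$, and its coefficients stay bounded as $h\to0$. The sequence $\chi(\mathcal T)y_j$, $j\ge j_0-k$, is geometric with ratio $\zeta_0$. Its first term is $y_{j_0}$, and $|y_{j_0}|\ge ch^k$ for small $h$, with $c>0$. It follows that

$$\max_{0\le i\le k}|y_{j+i}|\ge c'h^k|\zeta_0|^j,\qquad c'>0.$$

Since $u^T\delta\lambda_j=by_j$ and $b\ne0$, this proves (ii). ∎

The bounds in the quadratic program of [15] cannot restore uniform convergence of the forces in this example. If the forces converged, the bounds would be inactive and (2.3) would hold.

## 4. The barriers.

### 4.1 General predictors.

Call a polynomial *stable* if all its zeros lie in $\operatorname{Re}s<0$. The next result bounds the change in modulus of a rational function by its degree and its largest argument.

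**Proposition 4.**

Let $N,D$ be real stable polynomials of degree $m$ with the same leading coefficient. If $|\arg(N(i\omega)/D(i\omega))|\le\varphi<\pi/2$ for all $\omega\ge0$, then

$$\frac{N(0)}{D(0)}\le\Big(\frac{1+\sin\varphi}{1-\sin\varphi}\Big)^m.$$

**Proof.**

We may take $N,D$ monic. The continuous argument $\psi_N(\omega)$ of $N(i\omega)$ increases strictly from $0$ to $m\pi/2$. It satisfies the classical reactance inequality, cf. Foster [7],

$$\omega\psi_N'(\omega)\ge\tfrac12|\sin2\psi_N(\omega)|. \tag{4.1}$$

Indeed, equality holds for a factor $s+c$. For a factor $s^2+cs+d$ with $c,d>0$, the two sides are $c\omega(d+\omega^2)$ and $c\omega|d-\omega^2|$, each divided by the squared modulus of the factor. The general case follows from $|\sin(x+y)|\le|\sin x|+|\sin y|$.

Let $\omega_N$ be the inverse function of $\psi_N$, and define $\psi_D,\omega_D$ in the same way. Put

$$\theta_j=(2j-1)\pi/4,\quad j=1,\dots,m,\qquad\tau=\tan(\pi/4+\varphi/2).$$

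By (4.1), $\omega^{-1}\tan(\psi_N-(j-1)\pi/2)$ is nondecreasing while $|\psi_N-\theta_j|<\pi/4$. Hence $\omega$ grows by at most a factor $\tau$ when the argument moves from $\theta_j-\varphi/2$ to $\theta_j$, or from $\theta_j$ to $\theta_j+\varphi/2$. The same holds for $D$.

By continuity from $\omega=0$ we have $|\psi_N-\psi_D|\le\varphi$. Therefore

$$\omega_N(\theta_j)\le\tau\,\omega_N(\theta_j-\varphi/2)\le\tau\,\omega_D(\theta_j+\varphi/2)\le\tau^2\omega_D(\theta_j). \tag{4.2}$$

Now $\operatorname{Re}\,[N(i\omega)^2]=|N(i\omega)|^2\cos2\psi_N$ is a polynomial of degree $m$ in $\omega^2$. Its leading coefficient is $(-1)^m$ and its zeros are the $m$ numbers $\omega_N(\theta_j)^2$. Setting $\omega=0$ gives

$$N(0)=\prod_{j=1}^m\omega_N(\theta_j),$$

and likewise for $D$. Multiply the inequalities (4.2) and use $\tau^2=(1+\sin\varphi)/(1-\sin\varphi)$. ∎

**Proposition 5.**

Let $n\ge3$ and $1\le p\le k$. Over all predictors of order $p$ with at most $k$ steps,

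$$\sup\kappa_n(\rho,\sigma)=\tanh\Big((k-p+1)\operatorname{artanh}\sin\frac\pi n\Big). \tag{4.3}$$

**Proof.**

Put $m=k-p+1$, $\varphi=\pi/n$ and $K_n=(1+\sin\varphi)/(1-\sin\varphi)$. The claim is that the supremum of $(1+\kappa_n)/(1-\kappa_n)$ equals $K_n^m$.

*Upper bound.* The bound increases with $k$, so we may assume exactly $k$ steps. Let $0<\kappa<\kappa_n$ and define the monic polynomials

$$N(s)=(\rho+\kappa\sigma)(1+s),\qquad D(s)=(\rho-\kappa\sigma)(1+s).$$

Since $\operatorname{Re}s\ge0$ implies $|1+s|\ge1$, (3.4a) shows that $D$ is stable, and that $N-yD$ is stable for every complex $y\notin\Sigma_n$. All these polynomials have degree $k$, because $1\in\Sigma_n$.

Differentiate $p-1$ times, and write $\tilde N,\tilde D$ for the derivatives. By the Gauss–Lucas theorem, $\tilde D$ and every $\tilde N-y\tilde D$ with $y\notin\Sigma_n$ are stable. In particular $\tilde N$ is stable, and $\tilde N/\tilde D$ maps the imaginary axis into $\Sigma_n$. Both polynomials have degree $m$ and the same leading coefficient.

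By (2.5), $\rho^{(p-1)}(1)=\sigma^{(p-1)}(1)$. This number is nonzero because $\tilde D(0)\ne0$. Proposition 4 gives

$$\frac{1+\kappa}{1-\kappa}=\frac{\tilde N(0)}{\tilde D(0)}\le K_n^m.$$

*Lower bound.* Let $1<K<K_n$ and define $\kappa$ by $(1+\kappa)/(1-\kappa)=K^m$. Write $\Pi=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. The function $w(s)=(s+K)/(s+1)$ maps $\Pi$ onto the disc with diameter $[1,K]$. On this disc $|\arg w|\le\varphi'$ for some $\varphi'<\varphi$. Put

$$W_0(s)=\prod_{j=1}^mw(s/\Lambda^j).$$

For each $s$, at most one $j$ satisfies $\Lambda^{-1/2}<|s|/\Lambda^j<\Lambda^{1/2}$. The other factors are within $K\Lambda^{-1/2}$ of $1$ or of $K$. Hence on $\Pi$

$$|\arg W_0|\le\varphi'+O(\Lambda^{-1/2}),\qquad1\le|W_0|\le K^m.$$

Fix $\Lambda$ so large that $W_0(\Pi)$ is a compact subset of $\Sigma_n$.

To obtain order $p$, set

$$W(s)=K^m+(W_0(s)-K^m)\Big(\frac s{s+\eta}\Big)^{p-1},\qquad\eta>0.$$

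This function has degree at most $k$, with $W(\infty)=1$ and $W(s)=K^m+O(s^p)$. On $\Pi$ we have $|W_0-K^m|\le c|s|$, and so

$$|W-W_0|\le c|s|\,\frac{(p-1)\eta}{|s+\eta|}\le c(p-1)\eta.$$

Thus $W(\Pi)\subset\Sigma_n$ for small $\eta$.

The set where $W\notin\Sigma_n$ is now a compact subset of the open left half-plane. For small $\varepsilon>0$ it lies in the disc $|1+\varepsilon s|<1$. Define, in lowest terms,

$$\frac{\sigma(\zeta)}{\rho(\zeta)}=\frac1\kappa\,\frac{W(s)-1}{W(s)+1},\qquad s=\frac{\zeta-1}\varepsilon.$$

This quotient has degree at most $k$, vanishes at infinity and equals $1+O((\zeta-1)^p)$. It defines a predictor that satisfies (3.4a). Let $K\to K_n$. ∎

### 4.2 Extrapolation formulas.

The predictors just constructed reuse their own earlier predictions. Without this feedback, $k$ is essentially replaced by $\log k$.

**Proposition 6.**

Let $\kappa^*$ be the supremum of the reach over extrapolation formulas of order $p$ with at most $k$ steps. There is a constant $c_p$, depending only on $p$, such that for all $n\ge3$ and $k\ge p$,

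$$\log k-c_p\le n\operatorname{artanh}\kappa^*\le\log k+6.$$

**Proof.**

By (3.4b) we must maximize $F(1)$ over real polynomials $F=\kappa P$ of degree at most $k$ that map $|z|\le1$ into $L_n$ and satisfy

$$F(0)=0,\qquad F(z)=F(1)+O((z-1)^p).$$

*1. A derivative bound.* We use Laguerre's theorem [17]: if a polynomial $Q$ of degree at most $k$ has no zero in $|z|\le1$, then $kQ(z)+(\xi-z)Q'(z)\ne0$ for $|z|,|\xi|\le1$.

Apply it to $F-w$ for each $w\notin L_n$. For $0\le x\le1$, the points $F(x)+(\xi-x)F'(x)/k$, $|\xi|\le1$, then form a disc in $L_n$. The disc has a real center and radius $|F'(x)|/k$, and it contains $F(x)$.

Its image under $(1+w)/(1-w)$ is a disc in $\Sigma_n$ with a real center, so the real endpoints of the image have ratio at most $K_n$. Thus artanh maps the real diameter of the first disc to an interval of length at most $\frac12\log K_n$. On this diameter the derivative $\cosh^2(\operatorname{artanh}w)$ of artanh varies by at most a factor $K_n$. With $U=\operatorname{artanh}F$, the mean value theorem gives

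$$|U'(x)|\le\tfrac14kK_n\log K_n\le28k/n,\qquad0\le x\le1. \tag{4.4}$$

The last step uses that $K_n$ and $n\log K_n$ are largest at $n=3$.

*2. The upper bound.* The function $\tanh(nU/2)$ maps the unit disc into itself and fixes $0$. By Schwarz's lemma, $nU(x)\le\log\frac{1+x}{1-x}$. Take $x=1-1/(28k)$ and use (4.4) on $[x,1]$. This gives $nU(1)\le\log(56k)+1<\log k+6$.

*3. A formula of order one.* The function $g(z)=\tanh(\frac2n\operatorname{artanh}z)$ maps the unit disc conformally onto $L_n$ and is continuous on the closed disc. For even $d\ge2$, let $\langle\cdot\rangle$ be the average over $-\pi\le\theta\le\pi$ with weight proportional to

$$J(\theta)\cos^2(\theta/2),\qquad J(\theta)=\Big(\frac{\sin(d\theta/4)}{\sin(\theta/2)}\Big)^4.$$

The weight is a trigonometric polynomial of degree $d-1$. The ordinary means of $J$ and $J\sin^2(\theta/2)$ are $d(d^2+2)/12$ and $d/4$. Hence $\langle\tan^2(\theta/2)\rangle=3/(d^2-1)\le4/d^2$.

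The function $Q(z)=\langle g(ze^{i\theta})\rangle$ is a real polynomial of degree less than $d$, with $Q(0)=0$. It maps the closed disc into $L_n$, since the lens is strictly convex.

On the unit circle, $g=(1-y)/(1+y)$ with $y=|\tan(\theta/2)|^{2/n}e^{\mp i\pi/n}$. Therefore

$$\operatorname{Re}\frac{1-g}2\le\frac1{1+\operatorname{Re}(1/y)}=\frac t{1+t},\qquad t=\frac{|y|}{\cos(\pi/n)}.$$

Two applications of Jensen's inequality give

$$\frac{1-Q(1)}{1+Q(1)}\le\langle t\rangle\le\frac{(2/d)^{2/n}}{\cos(\pi/n)}.$$

So $V=\operatorname{artanh}Q$ satisfies $nV(1)\ge\log d-2$.

*4. Raising the order.* Let $x=1-\Theta/d$, where $\Theta\ge2$ will depend only on $p$ and $d\ge2\Theta$. By (4.4),

$$nV(x)\ge\log d-2-28\Theta. \tag{4.5}$$

The harmonic functions $\pi/2n\pm\operatorname{Im}V$ are positive in the disc and equal $\pi/2n$ at $x$. For $|z|=1$, Harnack's inequality between $x$ and $xz$ gives

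$$\frac\pi{2n}-|\operatorname{Im}V(xz)|\ge\frac\pi{8n}\,\frac{(1-x^2)^2}{|1-x^2z|^2}\ge\frac\pi{8n\,(1+d|z-1|)^2}. \tag{4.6}$$

We use this margin to flatten $Q(xz)$ at $z=1$. Put

$$e(z)=\frac{Q(x)-Q(xz)}{1-Q(xz)^2}=\sinh\big(V(x)-V(xz)\big)\,\frac{\cosh V(xz)}{\cosh V(x)}.$$

Apply Schwarz's lemma to $\tanh(n(V-V(x))/2)$ on the disc with center $x$ and radius $1-x$. For $|z-1|\le\Theta/2d$ it gives $|V(xz)-V(x)|\le(\log3)/n$, and hence $|e(z)|\le(9^{1/n}-1)/2\le2/n$. We have $e(1)=0$. By Cauchy's estimate, the $j$th Taylor coefficient of $e$ at $1$ has modulus at most $4d^j/(n\Theta)$.

Let $Y(z)=(z+\dots+z^d)/d$. Then $Y(1)=1$, its $j$th Taylor coefficient at $1$ is at most $d^j$, and $|Y(z)|\le3/(1+d|z-1|)$ on the unit circle. Let $X$ be $Y^{p+1}$ times the Taylor polynomial of degree $p-1$ of $e/Y^{p+1}$ at $1$. Then $X(0)=0$, $X=e+O((z-1)^p)$, and

$$|X(z)|\le\frac{c'_p}{n\Theta\,(1+d|z-1|)^2},\qquad|z|=1.$$

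Fix $\Theta$ so that $2|X|$ is less than the right side of (4.6). In particular $|X|\le\frac18$. Define

$$F(z)=Q(xz)+(1-Q(xz)^2)\,X(z).$$

For $|w|<1$ and $w_t=w+t(1-w^2)X$, $0\le t\le1$, we have

$$\Big|\frac d{dt}\operatorname{artanh}w_t\Big|=\frac{|X|}{|1-t(1+w)X|\;|1+t(1-w)X|}\le2|X|.$$

By (4.6), $F$ maps the unit circle into $L_n$. By convexity it maps the closed disc there too. Moreover $F(0)=0$, $F=Q(x)+O((z-1)^p)$ and $\deg F\le(2p+2)d$.

Take the largest even $d$ with $(2p+2)d\le k$. Then (4.5) proves the lower bound when $k$ exceeds a constant depending only on $p$. For smaller $k$ it holds after enlarging $c_p$, since $\kappa^*\ge0$. ∎

### 4.3 The damping of force errors.

By proposition 5, about $(n/\pi)\operatorname{artanh}\gamma+p$ steps suffice for reach $\gamma$. The exponential in proposition 6 nevertheless returns, as the time needed to forget an error.

Here contact $i$ may have its own predictor $(\rho^i,\sigma^i)$. For constant $B$, the *characteristic roots* of the force recursion are the zeros of $\det(\operatorname{diag}\rho^i-B\operatorname{diag}\sigma^i)$.

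**Proposition 7.**

Let $n\ge3$, $0<\gamma<1$, $p\ge1$ and

$$R_*=\Big[\tanh\Big(\frac n2\operatorname{artanh}\gamma\Big)\Big]^{1/p}.$$

(i) For any $n$ predictors of order $p$ and any $0<R<R_*$, some ring with $\mu=\gamma\mu_P$ has a characteristic root of modulus greater than $R$.

(ii) For any $R>R_*$ there is one extrapolation formula of order $p$ whose characteristic roots have modulus less than $R$ for all systems with $n$ sliding contacts and $\mu\le\gamma\mu_P$.

**Proof.**

Put $g_1=R_*^p$.

(i) Suppose that all roots for all rings lie in $|\zeta|\le R$, where $0<R<1$. Put $P_i(z)=\sigma^i(1/z)/\rho^i(1/z)$ and

$$Y(z)=\prod_{i=1}^n\frac{1-\gamma P_i(z)}{1+\gamma P_i(z)}.$$

By (3.2), $Y$ takes none of the values $-\ell^n$, $\ell>0$, in $|z|<1/R$. It is nonconstant, since $Y(0)=1\ne Y(1)$. Its image is therefore open, and it omits $0$ and $\infty$ as well.

Thus $g=(1-\sqrt Y)/(1+\sqrt Y)$ maps $|z|<1/R$ into the unit disc, with $g(0)=0$ and $g=g_1+O((z-1)^p)$. The function $(g_1-g)/(1-g_1g)$ is bounded by $1$ and has a zero of multiplicity at least $p$ at $z=1$. By Schwarz's lemma its value at $0$ is at most $R^p$. Hence $g_1\le R^p$, that is, $R\ge R_*$.

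(ii) We may assume $R<1$. Put

$$u=g_1\Big(\frac{1-z}{1-R^2z}\Big)^p,\qquad F=\tanh\Big(\frac2n\operatorname{artanh}\frac{g_1-u}{1-g_1u}\Big).$$

On $|z|\le1/R$ we have $|u|\le g_1/R^p<1$. So $F$ is analytic in a neighborhood of this disc and maps the disc into $L_n$.

We can write $F=\gamma-\gamma(1-z)^p\Phi(z)$ with $\Phi$ analytic and $\Phi(0)=1$. Replace $\Phi$ by a sufficiently long section of its Taylor series at $0$. The result is a polynomial $\gamma P$ that still maps $|z|\le1/R$ into $L_n$, and $P$ defines an extrapolation formula of order $p$. As in (3.4b), $\rho-b\sigma$ has no zero in $|\zeta|\ge R$ for $b\in\gamma\Omega_n$. Proposition 1(i) completes the proof. ∎

For fixed $\gamma$ and $p$, as $n\to\infty$,

$$\frac1{1-R_*}\sim\frac p2\Big(\frac{1+\gamma}{1-\gamma}\Big)^{n/2}.$$

### 4.4 Examples.

*The formulas (2.6).* For the first formula the root is $b$ itself. The largest modulus in $\Omega_n$ is $\cot(\pi/2n)$, so the reach is $\tan(\pi/2n)$. For the second, $P=2z-z^2$, and the maximum of $|\operatorname{Im}P|$ on the unit circle is $3\sqrt3/2$. By (3.1) and (3.4b), its reach is asymptotic to $\pi/(3\sqrt3\,n)$. The supremum (4.3) for $k=p=2$ is $\sin(\pi/n)$, about five times as much for large $n$.

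*A box on its corner.* Let a homogeneous rectangle slide on a floor on one corner, with the diagonal through that corner at angle $\theta$ to the floor. Its squared radius of gyration is one third of the squared half-diagonal. Hence

$$B=\pm\frac{3\mu\sin\theta\cos\theta}{1+3\cos^2\theta},$$

where the sign depends on the direction of sliding. The largest modulus is $3\mu/4$, at $\tan\theta=2$, so the least Painlevé limit is $4/3$.

For linear extrapolation and real $b$, the root condition is $-\frac13<b<1$. It fails in this position, for one sliding direction, as soon as $\mu\ge4/9$. At $\mu=0.5$, the value used for the boxes in [15], one root is about $-1.09$. We do not claim that the runs reported there, which had variable steps, were affected.

*Twenty contacts.* Let $n=20$. The formulas (2.6) have reach about $0.079$ and $0.030$. A second order predictor with reach above $\frac12$ exists if and only if $k\ge5$. At $\mu=\mu_P/2$, every second order predictor has, on some ring, a mode that takes at least $59\,000$ steps to decay by a factor $e$.

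## 5. Generalizations.

Propositions 5 and 6 assume the same formula at all contacts, and this cannot be dropped. Put $y_i=(1+w_i)/(1-w_i)$. The determinant (3.3) is nonzero whenever $\sum_i|\arg y_i|<\pi$. For any $K>1$ and large $\Lambda$, this holds on $\Pi$ for $y_i=(s+K\Lambda^i)/(s+\Lambda^i)$. Rescaling as in the proof of proposition 5 gives $n$ different one-step predictors, whose characteristic roots lie in $|\zeta|<1$ for $\mu/\mu_P\le(K-1)/(K+1)$. This separation of time scales is the idea of Fisher and Fuller [5]. Proposition 7 shows that it does not avoid the slow damping.

Repeating the convex solve within a step, with the newest normal forces in the friction law, is related to the staggered projections of Kaufman et al. [10]. In a fixed sliding mode its iteration matrix is $B$. Its convergence is therefore guaranteed only for $\mu<\tan(\pi/2n)\,\mu_P$.

In three space dimensions, let the columns of $H$ correspond to the current sliding directions. Proposition 1(i) is then unchanged, so the results on the root condition remain valid. Proposition 2 has been proved here only for planar contacts. Impacts, changes of contact state, dependent constraints, variable step sizes and predictors that adapt their coefficients to $B$ are not covered.
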